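# ON CONSTRAINED MINIMA AND NEIGHBORING EXTREMALS

Claude

*Autonomous unpublished manuscript*

> Let $I$ and $J$ be $C^2$ on a Hilbert space, with $J$ constrained to a closed convex subset of a Banach space. Under Robinson's constraint qualification, we give a necessary and sufficient condition for a stationary point to be a local minimum of $I$. It uses the values of the Lagrangian at neighboring solutions of the Euler equation, relaxed on a spectral band about zero whose width depends on how much the second variation changes with the multiplier. The second variation may be singular and of infinite index, and the minimum may be degenerate to any order.

Consider first one real constraint $J=J(y)$, with $I'_y+\lambda J'_y=0$. Let $A$ be the operator which represents $I''_y+\lambda J''_y$, and suppose that $A$ is invertible with a one-dimensional negative spectral subspace. Vogel [15] proved that if $A\zeta=\nabla J(y)$, then $y$ is a constrained minimum when $\langle\zeta,A\zeta\rangle<0$, and is not one when $\langle\zeta,A\zeta\rangle>0$. The test is silent when this number vanishes. Now $-\zeta$ is the tangent to the curve of extremals obtained by varying $\lambda$. We will show that the extremals themselves decide every case, and that this principle survives with infinitely many constraints, with inequalities, and with infinitely many negative directions.

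Vogel's test goes back to Maddocks [8], and was extended to finitely many constraints in [16]. Tran and Zhou [14] compute the index and nullity of the restricted form, including the case $\langle\zeta,A\zeta\rangle=0$, but these do not determine whether there is a minimum. For convex constraints, the no-gap conditions of [1] and [2] concern quadratic growth, under further regularity or compactness assumptions. Rockafellar's variational sufficiency [11] reaches some degenerate minima, but is not necessary. The closest work on the borderline case that we know is that of Maeda [9], following Grillakis, Shatah and Strauss [5]. It treats one quadratic constraint and one negative eigenvalue, with a comparability assumption on the critical value and its derivative.

We draw on two older ideas. One, due to Levitin, Milyutin and Osmolovskii [7] and developed by Ioffe [6], is to maximize the Lagrangian over approximate multipliers. This characterizes a minimum by an inequality to be checked at every nearby point, and our Step 2 is a version of it. The other is to use critical values of the Lagrangian as a dual problem, as Wolfe [17] did for convex Lagrangians and Toland [13] in a concave setting (see [18] for quadratic data). The new point is Step 3, which produces the required extremals for an indefinite Lagrangian, with no compactness assumption on $I$ or $J$.

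Let $H$ be a real Hilbert space and $Y$ a real Banach space. Let $I:H\to\mathbf R$ and $J:H\to Y$ be $C^2$ near $y$. Let $g:Y\to(-\infty,\infty]$ be convex, lower semicontinuous, and finite at $J(y)$. We study
$$F=I+g\circ J .$$
The constraint $J(x)\in K$ is obtained by taking $g=0$ on the closed convex set $K$ and $g=\infty$ elsewhere. For $\mu\in Y^*$, put
$$g^*(\mu)=\sup_{p\in Y}\{\mu(p)-g(p)\},\qquad L_\mu=I+\mu\circ J,\qquad \ell(x,\mu)=L_\mu(x)-g^*(\mu)-F(y).$$
The function $\ell$ is concave and weak\* upper semicontinuous in $\mu$. Since $g$ equals its biconjugate,
$$F(x)-F(y)=\sup_\mu \ell(x,\mu).\tag{1}$$
For the constraint $J=J(y)$ we have simply $\ell(x,\mu)=I(x)-I(y)+\mu(J(x)-J(y))$.

The error in the first order condition is
$$e(\mu)=\|\nabla L_\mu(y)\|-\ell(y,\mu).$$
It is nonnegative, convex and weak\* lower semicontinuous, and its zeros are the Lagrange multipliers. *Throughout, we assume that there is a multiplier $\lambda$, and that Robinson's condition [10] holds in the form*
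$$\bigcup_{t>0}t\,\bigl(\operatorname{dom}g-J(y)-J'_yH\bigr)=Y.\tag{R}$$
For equality constraints, (R) says that $J'_y$ is onto.

Let $\Lambda_\delta=\{\mu:e(\mu)\le\delta\}$. For $\mu\in\Lambda_\delta$, $p\in\operatorname{dom}g$ and $h\in H$,
$$\mu(p-J(y)-J'_yh)\le g(p)-g(J(y))+\delta+(\delta+\|I'_y\|)\|h\|.$$
By (R) and uniform boundedness, the convex set $\Lambda_\delta$ is bounded, and therefore weak\* compact. We identify second derivatives of real functions with self-adjoint operators, and set
$$A=L''_\lambda(y),\qquad \theta=\lim_{\delta\downarrow0}\ \sup_{\mu\in\Lambda_\delta}\|L''_\mu(y)-A\|<\infty .$$

In the usual situations $\theta=0$. This is clear if $J$ is affine. It holds if $J'_y$ is onto, since then $\|\mu-\lambda\|\le Ce(\mu)$. It also holds if $\lambda$ is unique and $\{J''_y(h,h):\|h\|\le1\}$ is relatively compact. In that case the bounded sets $\Lambda_\delta$ shrink to $\lambda$ in the weak\* topology, hence uniformly on compact subsets of $Y$.

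Fix any $\tau>2\theta$. Let $P$ and $Q$ be the spectral projections of $A$ for $(-\infty,\tau]$ and $[-\tau,\tau]$ respectively. Call $(z,\mu)$ an *extremal* if
$$\nabla L_\mu(z)\in QH .$$
If $\theta=0$ and $A$ is invertible, a small $\tau$ gives $Q=0$. This is then the Euler equation itself, and $PH$ is the negative spectral subspace. For $\delta>0$ and $v\in PH$, define
$$D(v)=\sup\{\ell(z,\mu):(z,\mu)\text{ an extremal},\ \|z-y\|\le\delta,\ \mu\in\Lambda_\delta,\ P(z-y)=v\},$$
where $\sup\emptyset=-\infty$.

**Theorem 1.** *Assume (R), let $\lambda$ be a multiplier, and let $\tau>2\theta$. For every sufficiently small $\delta>0$ the following hold.*

(a) *$F$ has a local minimum at $y$ if and only if $D(v)\ge0$ for all small $v\in PH$.*

(b) *$F$ has a strict local minimum at $y$ if and only if $D(v)>0$ for all small nonzero $v\in PH$.*

(c) *Let $\omega$ be nondecreasing on $[0,\infty)$, with $0\le\omega(t)\le t^2$. There is $c>0$ with $F(x)-F(y)\ge\omega(c\|x-y\|)$ near $y$ if and only if there is $c'>0$ with $D(v)\ge\omega(c'\|v\|)$ for all small $v\in PH$.*

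Two standard results will be used. By the minimax theorem [12], a real function on a product of two nonempty compact convex subsets of Hausdorff topological vector spaces has a saddle point, provided it is convex and lower semicontinuous in the first variable and concave and upper semicontinuous in the second. Ekeland's principle [3] applies to a real function $\Psi$ which is upper semicontinuous and bounded above on a complete metric space. Given a point $a_0$ and $\epsilon>0$, it provides $a$ with $\Psi(a)\ge\Psi(a_0)$ and $\Psi(b)\le\Psi(a)+\epsilon\operatorname{dist}(a,b)$ for all $b$.

We divide the argument into five steps, normalizing so that $y=0$ and $F(0)=0$. Choose $\kappa$ with $\theta<\kappa<\tau/2$, and put
$$k=\frac{\tau-2\kappa}{4},\qquad M=\|A\|+\tau,\qquad B=\{\|x\|\le\delta\},\qquad \Lambda=\Lambda_\delta .$$
Take $\delta$ so small that $I$ and $J$ are $C^2$ on a neighborhood of $B$ and
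$$\|L''_\mu(x)-A\|\le\kappa\qquad(x\in B,\ \mu\in\Lambda).\tag{2}$$
On $B\times\Lambda$ we then have $\|L''_\mu(x)\|\le M$ and $\|\nabla L_\mu(x)\|\le(1+M)\delta$. Consequently
$$G(x)=\max_{\mu\in\Lambda}\ell(x,\mu)$$
is Lipschitz on $B$, with $G(0)=0$ and $G\le F$.

**Step 1.** For $x\in B$,
$$F(x)\ge D(Px)\qquad\text{and}\qquad F(x)\ge k\|x\|^2-M\|Px\|^2.\tag{3}$$

*Proof.* The spectral theorem gives $\langle h,Ah\rangle\ge\tau\|h\|^2-M\|Ph\|^2$. By (2) and Taylor's formula, if $z,z+h\in B$ and $\mu\in\Lambda$, then
$$\ell(z+h,\mu)\ge\ell(z,\mu)+\langle\nabla L_\mu(z),h\rangle+k\|h\|^2-M\|Ph\|^2.\tag{4}$$
Let $(z,\mu)$ be one of the extremals in the definition of $D(Px)$, and let $h=x-z$. Then $Ph=0$, while $\nabla L_\mu(z)\in QH\subset PH$. Thus (1) and (4) give $F(x)\ge\ell(z,\mu)$, which proves the first inequality. For the second, use (4) with $(z,\mu)=(0,\lambda)$ and $h=x$.

**Step 2.** To each $x$ sufficiently near $0$ there corresponds a point $x'$, tending to $0$ with $x$, such that
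$$F(x')+2M\|x'-x\|^2\le G(x).\tag{5}$$
In particular, if $F$ has a local minimum at $0$, so does $G$.

*Proof.* The function $\ell(u,\mu)+2M\|u-x\|^2$ is convex and continuous in $u\in B$, hence weakly lower semicontinuous. Using the weak and weak\* topologies, we obtain a saddle point $(x',\mu)\in B\times\Lambda$. Thus
$$G(x')=\ell(x',\mu),\qquad G(x')+2M\|x'-x\|^2\le\ell(x,\mu)\le G(x).$$
On the other hand,
$$G(x')\ge\ell(x',\lambda)\ge-\tfrac M2\|x'\|^2\ge-M\|x'-x\|^2-M\|x\|^2 .$$
Hence $M\|x'-x\|^2\le G(x)+M\|x\|^2$, and $x'\to0$ as $x\to0$.

For small $x$, the point $x'$ is therefore interior to $B$, and $\nabla L_\mu(x')=4M(x-x')$. So both $\nabla L_\mu(x')$ and $\ell(x',\mu)$ tend to $0$. By the uniform bounds following (2), $e(\mu)\to0$, and we may assume that $e(\mu)<\delta$.

Take any $\nu$ with $g^*(\nu)<\infty$. Convexity of $e$ puts $\mu+t(\nu-\mu)$ in $\Lambda$ for small $t>0$. Since $\mu$ maximizes the concave function $\ell(x',\cdot)$ on $\Lambda$, it follows that $\ell(x',\nu)\le\ell(x',\mu)$. By (1), $F(x')=G(x')$, and (5) follows.

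**Step 3.** Suppose that $F$ has a local minimum at $0$ and that $Q=0$. There is $c_0>0$ such that, for each neighborhood $U$ of $0$, all sufficiently small $v\in PH$ satisfy
$$D(v)\ge\inf_{x\in U}\bigl\{F(x)+c_0\|Px-v\|^2\bigr\}.\tag{6}$$

*Proof.* We do not yet know that any extremal has $Pz=v$. We will penalize this equation, and then use the minimality of $F$ to show that the penalty vanishes.

By Step 2 there is $s\in(0,\delta]$ with $G(x)\ge0$ for $\|x\|\le s$. Put $\rho=ks$, and let
$$E=\{(z,\mu)\in H\times\Lambda:\ \nabla L_\mu(z)=0,\ \|z\|\le\rho/(2M)\}.$$
Note that $\rho/(2M)\le s/2$. The set $E$ contains $(0,\lambda)$, and is complete in the metric $\|z-z'\|+\|\mu-\mu'\|$. Using (4) with $h=-z$, together with $\ell(0,\mu)\le0$, we find that on $E$
$$\ell(z,\mu)\le M\|Pz\|^2-k\|z\|^2\le\tfrac\rho2\|Pz\|-k\|z\|^2.\tag{7}$$

Given $v\in PH$ and $\epsilon>0$, apply Ekeland's principle on $E$ to
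$$\Psi(z,\mu)=\ell(z,\mu)-\rho\|Pz-v\|,$$
starting at $(0,\lambda)$. From now on $(z,\mu)$ denotes the resulting point. Since $\Psi(z,\mu)\ge-\rho\|v\|$, inequality (7) yields
$$\tfrac\rho2\|Pz\|+k\|z\|^2\le2\rho\|v\|.\tag{8}$$
In particular $\|z\|<\rho/(2M)$ when $v$ is small.

Because $Q=0$, we have $A\le-\tau$ on $PH$ and $A\ge\tau$ on $\ker P$. By (2), the operator $T=L''_\mu(z)$ is invertible, with $\|T^{-1}\|\le1/(\tau-\kappa)\le1/(2k)$. Fix $\nu\in\Lambda$ and let $\mu_t=\mu+t(\nu-\mu)$. The implicit function theorem provides critical points
$$z_t=z-tT^{-1}\nabla L_\nu(z)+o(t)$$
of $L_{\mu_t}$, and $(z_t,\mu_t)\in E$ for small $t\ge0$. By concavity in the multiplier, and because $\nabla L_\mu(z)=0$,
$$\ell(z_t,\mu_t)\ge(1-t)\ell(z_t,\mu)+t\ell(z_t,\nu)=\ell(z,\mu)+t\bigl(\ell(z,\nu)-\ell(z,\mu)\bigr)+o(t).$$

The one-sided derivative of $\rho\|\cdot\|$ at $Pz-v$ in a direction $q\in PH$ is $\max_{\eta\in S}\langle\eta,q\rangle$, where
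$$S=\{\eta\in PH:\ \|\eta\|\le\rho,\ \langle\eta,Pz-v\rangle=\rho\|Pz-v\|\}.$$
Insert $(z_t,\mu_t)$ in Ekeland's inequality, divide by $t$, and let $t\downarrow0$. The result is
$$\min_{\eta\in S}\bigl\{\ell(z,\nu)+\langle\nabla L_\nu(z),T^{-1}\eta\rangle\bigr\}\le\ell(z,\mu)+C\epsilon,$$
with $C=\operatorname{diam}\Lambda+(1+M)\delta/(2k)$.

The expression in braces is affine and weakly continuous in $\eta$, and concave and weak\* upper semicontinuous in $\nu$. By the minimax theorem on $S\times\Lambda$, a single $\eta\in S$ serves for every $\nu$. With $h=T^{-1}\eta$, we have
$$\ell(z,\nu)+\langle\nabla L_\nu(z),h\rangle\le\ell(z,\mu)+C\epsilon\qquad\text{for all }\nu\in\Lambda.\tag{9}$$
Also $\|h\|\le s/2$, so that $\|z+h\|\le s$.

Next we check that $h$ is a negative direction for all these Lagrangians at once. Let $h_+=(1-P)h$. Since $Th\in PH$, we have $Ah_+=(1-P)(A-T)h$. Therefore $\|Ah_+\|\le\frac\tau2\|h\|$ and $\|h_+\|\le\frac12\|h\|$, whence
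$$\langle h,Ah\rangle\le\|h_+\|\,\|Ah_+\|-\tau\|Ph\|^2\le-\tfrac\tau2\|h\|^2 .$$
By (2), $\langle h,L''_\nu(x)h\rangle\le-2k\|h\|^2$ for all $(x,\nu)\in B\times\Lambda$. Apply Taylor's formula to $\ell(z+h,\nu)$, use (9), and maximize over $\nu$. This gives
$$G(z+h)+k\|h\|^2\le\ell(z,\mu)+C\epsilon.\tag{10}$$

Now $G(z+h)\ge0$, so (7), (8) and (10) imply $k\|h\|^2\le2\rho\|v\|+C\epsilon$. When $v$ and $\epsilon$ are small, it follows that $\|\eta\|\le M\|h\|<\rho$. By the definition of $S$, this forces $Pz=v$. Hence $\ell(z,\mu)\le D(v)$.

Finally, $x=z+h$ tends to $0$ as $(v,\epsilon)\to0$. For small $v$ and $\epsilon$, Step 2 therefore supplies $x'\in U$ satisfying (5). Since
$$\|Px'-v\|^2\le\|x'-z\|^2\le2\|x'-x\|^2+2\|h\|^2,$$
(5) and (10) give $F(x')+\frac k2\|Px'-v\|^2\le D(v)+C\epsilon$. Letting $\epsilon\downarrow0$ proves (6) with $c_0=k/2$.

**Step 4.** The conclusion of Step 3 holds without the assumption $Q=0$.

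*Proof.* Write the same function $F$ as $\tilde I+\tilde g\circ\tilde J$, where $\tilde J$ maps into $Y\times QH$ and
$$\tilde I(x)=I(x)-2\tau\|Qx\|^2,\qquad\tilde J(x)=(J(x),Qx),\qquad\tilde g(p,q)=g(p)+2\tau\|q\|^2 .$$
Condition (R) persists, because $\operatorname{dom}\tilde g=\operatorname{dom}g\times QH$. For $(\mu,\xi)\in Y^*\times QH$ one computes
$$\tilde\ell(x,\mu,\xi)=\ell(x,\mu)-\frac{\|\xi-4\tau Qx\|^2}{8\tau},\qquad
\tilde e(\mu,\xi)=\|\nabla L_\mu(0)+\xi\|-\ell(0,\mu)+\frac{\|\xi\|^2}{8\tau}.$$
Thus $(\lambda,0)$ is a multiplier, and $e\le\tilde e+\sqrt{8\tau\tilde e}$. Every second variation is shifted by the same operator $-4\tau Q$, so $\tilde\theta\le\theta$. The spectral projections of $\tilde A=A-4\tau Q$ are $\tilde P=P$ and $\tilde Q=0$.

Step 3 now applies to the new data with any sufficiently small $\tilde\delta$. Choose it with $\tilde\delta+\sqrt{8\tau\tilde\delta}\le\delta$. If $(z,\mu,\xi)$ is an extremal in the definition of $\tilde D(v)$, then $z\in B$, $\mu\in\Lambda$, and $\nabla L_\mu(z)=4\tau Qz-\xi\in QH$. So $(z,\mu)$ is an extremal in the definition of $D(v)$. Since $\tilde\ell\le\ell$, we obtain $\tilde D\le D$, and (6) follows.

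**Step 5.** Inequalities (3) and (6) imply the theorem.

*Proof.* We begin with (c). Suppose that $F(x)\ge\omega(c\|x\|)$ on a neighborhood $U$ of $0$. Each $x\in U$ satisfies either $\|Px-v\|\ge\|v\|/2$ or $\|x\|\ge\|v\|/2$. For small $v$, (6) therefore gives
$$D(v)\ge\min\{c_0\|v\|^2/4,\ \omega(c\|v\|/2)\}\ge\omega(c'\|v\|),\qquad c'=\tfrac12\min\{\sqrt{c_0},c\}.$$

Conversely, suppose that $D(v)\ge\omega(c'\|v\|)$ for small $v$, and let $x$ be small. If $M\|Px\|^2\le\frac k2\|x\|^2$, the second inequality of (3) gives $F(x)\ge\frac k2\|x\|^2\ge\omega(\sqrt{k/2}\,\|x\|)$. Otherwise the first gives $F(x)\ge\omega(c'\sqrt{k/(2M)}\,\|x\|)$. This proves (c), and (a) is the case $\omega=0$.

Sufficiency in (b) follows from the first inequality of (3) when $Px\ne0$, and from the second when $Px=0$. For necessity, choose a closed ball $U\subset B$ about $0$ on which $G\ge0$, and on which $F>0$ except at $0$. Suppose that $D(v)\le0$ for some $v\neq0$ small enough for (6). Then there are $x_j\in U$ with $F(x_j)\to0$ and $Px_j\to v$.

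Apply (4) at $z=(x_i+x_j)/2$ with the two increments $\pm h$, where $h=(x_i-x_j)/2$. Averaging and maximizing over $\mu\in\Lambda$, we get
$$\tfrac12\bigl(F(x_i)+F(x_j)\bigr)\ge G(z)+k\|h\|^2-M\|Ph\|^2 .$$
Since $G(z)\geq0$, the sequence $x_j$ is Cauchy. Its limit $x\in U$ has $Px=v\ne0$, and $F(x)\le0$ by lower semicontinuity. This contradiction completes the proof of Theorem 1. $\square$

For quadratic growth, it is enough to solve the linearized Euler equation. This gives Vogel's sign test for general convex constraints and arbitrary index.

**Theorem 2.** *Assume (R), and suppose that $\theta=0$ and $A$ is invertible. Let $P$ be the negative spectral projection of $A$. For $\mu\in Y^*$, let $\zeta_\mu$ solve $A\zeta_\mu=\nabla((\mu-\lambda)\circ J)(y)$. The following are equivalent.*

(i) *For some $c>0$, $F(x)\ge F(y)+c\|x-y\|^2$ near $y$.*

(ii) *For some $c'>0$, every small $v\in PH$ equals $P\zeta_\mu$ for a $\mu$ satisfying*
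$$\tfrac12\langle\zeta_\mu,A\zeta_\mu\rangle-\ell(y,\mu)\le-c'\|v\|^2.\tag{11}$$

*Proof.* Normalize as before, and fix $\tau>0$ with $Q=0$. Consider the model problem $F^0=I^0+g\circ J^0$, where
$$I^0(x)=I(0)+I'_0x+\tfrac12\langle x,Ax\rangle,\qquad J^0(x)=J(0)+J'_0x .$$
It satisfies (R), has $\theta=0$, and has the same $e$, $A$ and $M$ as the original problem. Moreover,
$$\ell^0(x,\mu)=\ell(0,\mu)+\langle A\zeta_\mu,x\rangle+\tfrac12\langle x,Ax\rangle .$$
By (2), $|G(x)-G^0(x)|\le\frac\kappa2\|x\|^2$ on $B$. Since $\theta=0$, we may make $\kappa$ as small as we like by decreasing $\delta$.

If (i) holds, then (5) gives $G(x)\ge\frac12\min\{c,2M\}\|x\|^2$ near $0$. This constant does not depend on $\kappa$ or $\delta$. Taking $\kappa$ small, we see that $F^0\ge G^0$ grows quadratically. The two problems may be interchanged in this argument, so (i) is equivalent to quadratic growth of $F^0$. By Theorem 1(c), this is equivalent to a bound $D^0(v)\ge c''\|v\|^2$ for small $v$, with $c''>0$.

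The extremals of the model are the pairs $(-\zeta_\mu,\mu)$, and at these $\ell^0=\ell(0,\mu)-\frac12\langle\zeta_\mu,A\zeta_\mu\rangle$. The bound on $D^0(-v)$ therefore gives (ii) with $c'=c''/2$, where for $v=0$ we take $\mu=\lambda$.

Conversely, (11) implies $\langle\zeta_\mu,A\zeta_\mu\rangle\le0$, and so $\tau\|\zeta_\mu\|^2\le M\|v\|^2$. It also implies $0\le-\ell(0,\mu)\le\frac M2\|\zeta_\mu\|^2$. For small $v$ we thus have $-\zeta_\mu\in B$ and $\mu\in\Lambda$, so that $D^0(-v)\ge c'\|v\|^2$. $\square$

For equality constraints the term $\ell(y,\mu)$ in (11) vanishes. With one constraint and index one, (ii) reduces to $\langle\zeta,A\zeta\rangle<0$. We record what Theorem 1 adds in that setting. The conclusion is close to the energy estimates of [9], without the comparability or convexity assumptions made there.

**Theorem 3.** *Let $J$ be real valued, with $\nabla J(y)\neq0$, and let $A$ be invertible with a one-dimensional negative spectral subspace. For small $t$, let $y_t$ be the critical point of $I+(\lambda+t)J$ near $y$, and put*
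$$d(t)=\int_0^t\bigl(J(y_s)-J(y)\bigr)\,ds=-\tfrac12\langle\zeta,A\zeta\rangle t^2+o(t^2),\qquad A\zeta=\nabla J(y).$$
*Then $I$ has a local minimum at $y$ subject to $J=J(y)$ if and only if $d(t)\ge0$ for all small $t$. It has a strict one if and only if $d(t)>0$ for all small $t\neq0$.*

*Proof.* Here $\theta=0$, and we choose $\tau$ with $Q=0$. By the implicit function theorem, $y_t$ is $C^1$ and $y_t=y-t\zeta+o(t)$, which gives the expansion of $d$. The derivative of $\ell(y_t,\lambda+t)$ is $J(y_t)-J(y)$, so $\ell(y_t,\lambda+t)=d(t)$. Since $e(\lambda+t)=|t|\,\|\nabla J(y)\|$, the extremals entering $D$ for small $\delta$ are the pairs $(y_t,\lambda+t)$, with $t$ in a compact neighborhood of $0$ which shrinks with $\delta$.

If $\langle\zeta,A\zeta\rangle>0$, then $d(t)<0$ for small $t\neq0$. By compactness $D(v)<0$ for $v\ne0$, and there is no minimum. If $\langle\zeta,A\zeta\rangle\le0$, then $P\zeta\neq0$, because $\zeta\ne0$ and $A\ge\tau$ on $\ker P$. Thus $t\mapsto P(y_t-y)$ is a local diffeomorphism into the line $PH$, and $D(P(y_t-y))=d(t)$ for small $t$. Theorem 1 now applies. $\square$

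In particular, suppose that $J(y_t)-J(y)=bt^n+o(t^n)$, with $b\ne0$ and $n$ a positive integer. There is a minimum exactly when $n$ is odd and $b>0$, and then $I$ grows on the constraint set at least like $\|x-y\|^{n+1}$. The case $n=1$ is Theorem 2 of [15].

**Note.** The relaxation of the Euler equation cannot be omitted when $A$ is singular. On $\mathbf R^2$, with the constraint $x_1=0$, the functions $I=x_2^4$ and $I=-x_2^4$ have the same unrelaxed extremals and the same values of $\ell$ on them. Only the first has a minimum.

Nor can the condition $\tau>2\theta$ be weakened by more than a factor of two. On $\mathbf R$, take $I=-x^2/2$, $J=x^2/2+x^4$, $g(p)=\max\{p,0\}$ and $\lambda=0$. Then $F=x^4$, $A=-1$ and $\theta=1$. For $0<\tau<1$, however, $D(v)=-v^4/(1+4v^2)$ for small $v$. At the other extreme, if $\tau\ge\|A\|$ then $P=Q=1$ and $D=G$, and Theorem 1 reduces to a criterion of the type in [6] and [7].

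Finally, the case $Q=0$ already includes the difficulty pointed out by Finn [4]. On $H_1\times H_1$, with $H_1$ an infinite-dimensional Hilbert space, take $I(p,q)=\langle p,q\rangle+f(p)$ with the constraint $q=0$, where $f$ is $C^2$ and $f'(0)=0$. Then $\theta=0$, and $A$ is invertible and of infinite index. Its form on the kernel of $J'_0$ is $f''(0)$, which may be positive definite without being strongly positive. The second variation then does not decide whether there is a minimum, while Theorem 1 applies unchanged.
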